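# The Exact Regret of Locally Private Data Markets When Record Accuracy Matters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A buyer of locally private data wants accurate records and a price close to the seller's cost, and one privacy budget must pay for both. Xiao, Li and Zhang gave a regret bound of $\mathcal O(T^{5/6}\sqrt{\log T^{1/3}})$ for $T$ records sold in bundles of size $Q=T^{1/3}$. We determine how far it can be improved when the buyer's value depends on the records delivered. Consider any fixed finite market with i.i.d. records, per-record $(\epsilon,\delta)$-privacy with $\delta\le1/Q$, and values large enough that a refused trade is costly. The optimal regret is $(q\sqrt\Lambda+o(1))\,T^{5/6}\sqrt{\log T^{1/3}}$, where $q$ is the probability that a trading decision is reported truthfully and $\Lambda$ is the value of an explicit regression problem. The lower bound allows a known cost model and arbitrarily correlated noise. For uniform binary records valued by Hamming accuracy, $\Lambda>0$ for every nonconstant cost and all but finitely many $\epsilon$, so even the logarithm is necessary. When $\delta\ge Q^{-1/2}$ the logarithm can always be removed, but a three-bit market shows that the exponent $5/6$ cannot be lowered in general for any fixed $\delta<1$.

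**Index Terms**—Local differential privacy, personal data market, regret lower bound

## 1 Introduction

Personal data is an unusual commodity, because even its price is sensitive. An owner's cost for releasing her records depends on what they contain, so a price that tracks this cost leaks information. Under local differential privacy (LDP), that leakage is charged to the same budget as the records being sold.

Xiao, Li and Zhang [1] study a market of this kind with an untrusted collector. An owner perturbs a bundle of records, a price is computed from the result, and she gives a randomized answer as to whether the price covers her cost. Their Theorem 6 bounds the regret over $T$ records by $\mathcal O(T^{5/6}\sqrt{\log T^{1/3}})$ when bundles contain at least $T^{1/3}$ records. No matching lower bound is given.

There is reason to suspect slack. Their price is computed from independently perturbed records, which reveal the cost of $Q$ records only to within about $\sqrt Q$. The owner, however, holds the whole bundle. She could correlate the noise, or release the total cost with constant error. Classical lower bounds for private summation do not exclude such protocols.

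We show that the obstacle lies in the records themselves. As [1] stresses, the collector is buying records and not query answers. Making the records as useful as possible forces certain privacy constraints to be tight. Along those constraints the collector's remaining uncertainty about the cost cannot be reduced without making the records worse. We compute the exchange rate exactly. Our contributions, for the markets defined in Section 2, are as follows.

- We associate a constant $\Lambda$ with every finite market. For $\delta\le1/Q$, the optimal regret per bundle is $(q\sqrt\Lambda+o(1))\sqrt{Q\log Q}$ (Theorem 3). We also characterize when $\Lambda>0$.
- We give a mechanism attaining this constant. It releases part of the cost with asymmetric noise and covers the rest by a markup (Theorem 1).
- We evaluate $\Lambda$ for uniform bits with linear costs and per-attribute privacy. The rate of [1] is then optimal even for a fixed valuation, among pure-LDP protocols that deliver records as accurate as those of [1] (Corollary 1).
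- When $\Lambda>0$, the logarithm disappears at $\delta=Q^{-1/2+o(1)}$ (Theorem 4). In an explicit market the exponent survives for every fixed $\delta<1$ (Theorem 5).

## 2 System Model and Problem Formulation

### 2.1 System Model

A *market* consists of the following fixed objects.

- A finite set $\mathcal X$ of at least two records, with a connected symmetric adjacency relation $\sim$, and a finite set $\mathcal Y$ of reports.
- A distribution $\mu$ on $\mathcal X$ with full support.
- A cost $c:\mathcal X\to[0,1]$, and a value $u(x,y)$ to the collector of receiving report $y$ for record $x$.
- A budget $\epsilon>0$ and a truthful-response probability $q\in(1/2,1]$.

In each round an owner draws a fresh bundle $\boldsymbol x\sim\mu^Q$. Its cost is $C=\sum_ic(x_i)$. In Stage I, a mechanism produces reports $\boldsymbol y\in\mathcal Y^Q$ and a price $p\ge0$. In Stage II, the owner accepts with probability $q$ if $p\ge C$, and with probability $1-q$ otherwise. On acceptance the collector earns $v-p$, where $v=\sum_iu(x_i,y_i)$.

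This is the exploitation round of [1], with arbitrary mechanisms in Stage I and a value that may depend on the reports. Our $\epsilon$ is the Stage I budget, and the Stage II budget determines $q$. Owners know $c$ and follow the protocol. We assume

$$q\,(u(x,y)-c(x))>(1-q)\,u(x,y)\qquad\text{for all }x,y.\tag{1}$$

That is, paying the cost is better than offering nothing and waiting for a flipped decision.

All asymptotic statements let $Q\to\infty$ with the market fixed. Logarithms are natural.

**TABLE 1. Notations.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k$ | $\exp(\epsilon)$ | $D$ | value deficit |
| $s$ | $\sqrt{(\log Q)/Q}$ | $\Pi$ | expected overpayment |
| $U_\delta$ | best value per record | $\zeta$ | underpayment probability |
| $\sigma_e$ | slack of a privacy constraint | $\Lambda$ | pricing constant |

### 2.2 Preliminaries

**Definition 1.** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if*
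$$\Pr[\mathcal M(\boldsymbol x)\in S]\le k\Pr[\mathcal M(\boldsymbol x')\in S]+\delta$$
*for every event $S$ and all bundles that differ by replacing one record with an adjacent one.*

Making all records adjacent gives the *record-level* guarantee of [1]. Making binary records adjacent when they differ in one bit gives an *attribute-level* guarantee, which the bitwise randomized response (RR) of [1] also satisfies. Stronger requirements, such as indistinguishability of arbitrary bundles, only shrink the class of mechanisms.

**Optimal channels.** A *channel* $K(y|x)$ perturbs a single record. For any real matrix $J$, put $U(J)=\sum_{x,y}\mu(x)J(y|x)u(x,y)$. Let $U_\delta$ be the maximum of $U$ over $(\epsilon,\delta)$-private channels. We write $\mathbb E_K$ for expectation under $\mu(x)K(y|x)$.

An *edge* is a triple $e=(y,x,x')$ with $x\sim x'$. Its slack is
$$\sigma_e(J)=kJ(y|x')-J(y|x).$$
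A matrix is an $(\epsilon,0)$-private channel exactly when every row $J(\cdot|x)$ sums to one and all slacks are nonnegative. Nonnegativity of the entries follows because $k>1$. By connectedness, each column $J(y|\cdot)$ of such a channel is zero or strictly positive. Let $\mathcal K$ be the set of those channels that attain $U_0$.

A *certificate* is a pair $(\alpha,\psi)$ with $\alpha_e\ge0$ and $\mathbb E_\mu\psi=U_0$ such that

$$U(J)+\sum_e\alpha_e\sigma_e(J)=\sum_x\mu(x)\psi(x)\sum_yJ(y|x)\qquad\text{for all }J.\tag{2}$$

Certificates exist by linear programming duality. They form a compact convex set, since the uniform channel $K^\circ$ has every slack equal to $\sigma^\circ=(k-1)/|\mathcal Y|>0$. If $K\in\mathcal K$ and $\alpha_e>0$, then $\sigma_e(K)=0$. An $(\epsilon,\delta)$-private channel has slacks at least $-\delta$, so (2) also gives $0\le U_\delta-U_0=\mathcal O(\delta)$.

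### 2.3 Problem Statement

The benchmark buys through the best channel and pays exactly the cost, earning $qQ(U_\delta-\mathbb E_\mu c)$ per bundle. The regret $\mathrm{reg}$ of a mechanism is this amount minus its expected profit. Let $\mathrm{reg}^*(Q,\delta)$ be the infimum over $(\epsilon,\delta)$-private mechanisms, and let $R(T)$ be the total regret over $T$ offered records. Define

$$D=QU_\delta-\mathbb Ev,\qquad \Pi=\mathbb E(p-C)_+,\qquad \zeta=\Pr[p<C].$$

**Proposition 1.** *There are constants $g_0,g_1>0$ such that every $(\epsilon,\delta)$-private mechanism has $D\ge0$ and*
$$q(D+\Pi)+g_0Q\zeta\ \le\ \mathrm{reg}\ \le\ q(D+\Pi)+g_1Q\zeta.$$

All proofs are in the Appendix.

**Structure of following sections.** Proposition 1 reduces the problem to minimizing $D+\Pi$ when $\zeta$ is polynomially small. Section 3 defines the constant governing this trade-off. Sections 4 and 5 give matching upper and lower bounds. Section 6 converts them into regret, and Section 7 evaluates them.

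## 3 Pricing Constant of a Market

For a function $f(x,y)$ and an edge $e=(y,x,x')$, write $f_e=f(x',y)-f(x,y)$. We regard $c$ as such a function. For $K\in\mathcal K$, put

$$\kappa_K(f)=\max_{\text{certificates}}\ \sum_e\alpha_eK(y|x)\,(f_e)_+ .$$

**Definition 2. (Pricing constant).**
$$\Lambda_K(f)=\mathbb E_K(c-f)^2+2\kappa_K(f),\qquad \Lambda=\inf_{K\in\mathcal K,\ f}\Lambda_K(f).$$

Here $f$ is the part of the cost that the owner discloses through the price. The first term measures the uncertainty left over. The second measures the record value sacrificed for the disclosure, and it charges only for *increases* of $f$ along tight edges. For fixed $K$, minimizing over $f$ is a form of nearly-isotonic regression [2].

The lower bound uses the dual problem. Let $\partial_e$ be the array on $\mathcal X\times\mathcal Y$ with $+1$ at $(x',y)$ and $-1$ at $(x,y)$. A *flow* for $K$ is a vector $\phi$ with $0\le\phi_e\le\alpha_eK(y|x)$ for all $e$, for some certificate. Define

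$$\partial\phi=\sum_e\phi_e\partial_e,\qquad h_\phi(x,y)=\frac{\partial\phi(x,y)}{\mu(x)K(y|x)},\qquad G(\phi)=\sum_e\phi_ec_e,\qquad H(\phi)=\mathbb E_Kh_\phi^2,$$

with $h_\phi=0$ on zero columns of $K$.

**Proposition 2.** *For each $K\in\mathcal K$,*
$$\min_f\Lambda_K(f)=\max_\phi\,\{2G(\phi)-H(\phi)\}.$$
*The infimum defining $\Lambda$ is attained. Moreover, $\Lambda>0$ if and only if every $K\in\mathcal K$ has an edge with $K(y|x)>0$, $c(x')>c(x)$, and $\alpha_e>0$ in some certificate.*

## 4 Perturbation and Pricing Mechanism

### 4.1 Two Naive Approaches

The first approach prices from the reports alone, as in [1]. It corresponds to an $f$ that depends only on $y$. It loses no record value, but needs a large markup. The second discloses a noisy total cost, so $f=c$. It needs little markup, but diverts budget from the records. Both can be suboptimal, as Section 7 shows.

### 4.2 Our Mechanism

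We first make room in the privacy constraints at the least possible loss of value.

**Lemma 1.** *For $K\in\mathcal K$ and any $f$, there is a matrix $J$ with zero row sums such that $U(J)=-\kappa_K(f)$, and $\sigma_e(J)\ge K(y|x)(f_e)_+$ whenever $\sigma_e(K)=0$.*

**Algorithm 1** (run by the owner)

1. **Input:** $K\in\mathcal K$, $f$, and constants $b,t>0$. Set $\lambda=ts$, $\nu=Q^{-1/2}$ and $\eta=\nu(\log Q)^{1/4}$.
2. With $J$ from Lemma 1, let $K'=(1-\eta)K+\eta K^\circ+\lambda J$.
3. Draw $y_i\sim K'(\cdot|x_i)$ independently.
4. Draw $Z$ with density proportional to $\exp(\lambda z)$ for $z<0$ and $\exp(-\nu z)$ for $z\ge0$.
5. Set $\xi=\lambda^{-1}\big(b\log Q+Q\log\mathbb E_{K'}\exp(\lambda(c-f))\big)$.
6. Output $\boldsymbol y$ and $p=\max\{0,\ \sum_if(x_i,y_i)+\xi+Z\}$.

**Why is the noise asymmetric?** Underpayment endangers the whole trade, while overpayment costs only the excess. Hence only the left tail must be steep, and only increases of $f$ consume budget to leading order.

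**Theorem 1.** *For large $Q$, Algorithm 1 is $(\epsilon,0)$-private, has $\zeta\le Q^{-b}$, and gives the owner a nonnegative expected payoff. Against any benchmark with $\delta\le Q^{-1/2}$,*
$$D=\big(t\kappa_K(f)+o(1)\big)\sqrt{Q\log Q},\qquad \Pi\le\Big(\frac bt+\frac t2\,\mathbb E_K(c-f)^2+o(1)\Big)\sqrt{Q\log Q}.$$
*Optimizing $K$, $f$ and $t$ gives $D+\Pi\le(\sqrt{2b\Lambda}+o(1))\sqrt{Q\log Q}$.*

## 5 Lower Bound

Fix any $(\epsilon,\delta)$-private mechanism. Let $N(x,y)=\#\{i:x_i=x,\ y_i=y\}$, and define the empirical channel
$$\hat K_N(y|x)=\frac{N(x,y)}{Q\mu(x)}.$$
Then $v=QU(\hat K_N)$ and $C=\langle N,c\rangle$.

### 5.1 Exchanging One Record

Replacing one $x$ by $x'$ under the report $y$ changes $N$ to $N+\partial_e$. Privacy limits how much less likely the result can be.

**Lemma 2.** *For every edge $e=(y,x,x')$ and bounded measurable $F\ge0$,*
$$\mathbb E\big[\hat K_N(y|x)F(p,N+\partial_e)\big]\le k\,\mathbb E\big[\hat K_N(y|x')F(p,N)\big]+\delta\sup F.$$

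It follows that the empirical channel is nearly feasible, however the noise is correlated. Measure its infeasibility by
$$W=\sum_x\Big|\sum_y\hat K_N(y|x)-1\Big|+\sum_e\big(-\sigma_e(\hat K_N)\big)_+ .$$

**Lemma 3.** *We have $\mathbb EW=\mathcal O(Q^{-1/2}+\delta)$. There is a constant $B$ such that $\Delta:=U_0-U(\hat K_N)+BW$ satisfies*
$$\sum_e\alpha_e|\sigma_e(\hat K_N)|\le\Delta$$
*for every certificate and every outcome.*

### 5.2 Piecing Together Many Exchanges

Suppose an outcome has both valuable reports and a small overpayment. By Lemma 3, the edges carrying a flow are nearly tight at this outcome. We exchange about $\sqrt{Q\log Q}$ records along the flow, leaving the reports and the price unchanged, until the cost exceeds the price. Near-tightness keeps the new outcome too likely.

**Theorem 2.** *Fix $b>0$. Every sequence of $(\epsilon,\delta)$-private mechanisms with $\delta\le Q^{-1/2-b}$ and $\zeta\le Q^{-b+o(1)}$ satisfies*
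$$D+\Pi\ge\big(\sqrt{2b\Lambda}-o(1)\big)\sqrt{Q\log Q}.$$

Theorems 1 and 2 do not use assumption (1). They describe the joint private release of records and a conservative estimate of their sum.

## 6 Theoretical Analysis

**Optimal regret.** Taking $b=1/2$ gives the main result.

**Theorem 3.** *In every market, for $0\le\delta\le1/Q$,*
$$\mathrm{reg}^*(Q,\delta)=\big(q\sqrt\Lambda+o(1)\big)\sqrt{Q\log Q}.$$
*If $T-o(T)$ of the records are offered in bundles of size $Q=T^{1/3}$, then every protocol that adaptively chooses a private mechanism in each round has*
$$R(T)\ge\big(q\sqrt\Lambda-o(1)\big)\,T^{5/6}\sqrt{\log T^{1/3}}.$$

The lower bound holds when the whole market is known. Conversely, the upper bound does not require prior knowledge of $\mu$.

**Proposition 3.** *Let $\mathcal Y=\mathcal X$, $\delta=0$ and $T=Q^3$. Suppose owners know $c$ and $u$, but nobody knows $\mu$. There is a protocol with $Q^2$ single-record rounds, followed by bundles of size $Q$, for which $R(T)=(q\sqrt\Lambda+o(1))T^{5/6}\sqrt{\log T^{1/3}}$.*

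**Impact of $\delta$.** The logarithm has a threshold at $\delta=Q^{-1/2}$.

**Theorem 4.** *In every market:*

*(i) If $\delta\le Q^{-a}$ for a fixed $a\in(1/2,1]$, then*
$$q\sqrt{(2a-1)\Lambda}-o(1)\le\frac{\mathrm{reg}^*(Q,\delta)}{\sqrt{Q\log Q}}\le q\sqrt\Lambda+o(1).$$

*(ii) If $\delta\ge Q^{-1/2}$, then $\mathrm{reg}^*(Q,\delta)=\mathcal O(\sqrt Q)$.*

**Discussion.** Some demand for accuracy is necessary for the lower bound. If $u$ is constant and the reports are unconstrained, then $\Lambda=0$ and Theorem 3 gives regret $o(\sqrt{Q\log Q})$. We do not determine the rate when $\Lambda=0$, nor the exact constant in (i) for $a<1$. Our upper bounds do not address incentives to misreport.

## 7 Evaluation on Binary Records

Throughout this section, $\mathcal X=\mathcal Y=\{0,1\}^n$ and $\mu$ is uniform. Except in Corollary 1, the value is $u=u_0-\beta\,d_H(x,y)$, where $\beta>0$, $d_H$ is Hamming distance, and $u_0$ is large enough for (1). We write $x^j$ for the $j$th bit of $x$.

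### 7.1 Attribute-Level Privacy

Let $c(x)=c_0+\sum_jw_jx^j$ with $w\ne0$, and let $r=1/(1+k)$ be the flip probability of RR.

**Proposition 4.** *Under attribute-level privacy, RR is the only channel in $\mathcal K$, and*
$$\Lambda=\frac{r(1-r)}2\sum_j\Big(w_j^2-(|w_j|-\beta)_+^2\Big).$$

Table 2 compares the constants that Theorem 1 guarantees for several choices of $f$. The optimal choice improves on posterior-mean pricing by a factor of at least $\sqrt2$.

**TABLE 2. Pricing statistics.** The last column is $\sqrt{\Lambda_K(f)}$ for $n=\epsilon=w_1=\beta=1$.

| Statistic $f$ | $\Lambda_K(f)/(r(1-r))$ | Example |
|---|---|---|
| Debiased reports, as in [1] | $\Vert w\Vert_2^2/(1-2r)^2$ | 0.96 |
| Posterior mean of the cost | $\Vert w\Vert_2^2$ | 0.44 |
| Cost itself | $\beta\Vert w\Vert_1$ | 0.44 |
| Optimal | $\frac12\sum_j\big(w_j^2-(\vert w_j\vert-\beta)_+^2\big)$ | 0.31 |

In [1] the value of a bundle is given in advance, and RR delivers $nrQ$ wrong bits in expectation. The next result covers that formulation.

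**Corollary 1.** *Let $u$ be a constant satisfying (1), and let $\delta=0$. Consider attribute-level private mechanisms whose expected number of wrong bits is at most $nrQ+o(\sqrt{Q\log Q})$. Their best possible regret per bundle is*
$$\Big(q\,\|w\|_2\sqrt{r(1-r)/2}+o(1)\Big)\sqrt{Q\log Q}.$$

For $n=1$, this is exactly the Stage I privacy notion in the exploitation phase of [1].

### 7.2 Record-Level Privacy

**Proposition 5.** *Under record-level privacy, $\Lambda>0$ for every nonconstant $c$, except possibly at finitely many values of $\epsilon$ that depend only on $n$.*

The last result shows that a constant $\delta$ does not improve the exponent in general. Write $\bar x$ for the complement of $x$.

**Theorem 5.** *Take record-level privacy, $n=3$ and $0<\epsilon<\log5$. Suppose $c(x)\ne c(\bar x)$ for all $x$, as holds for $c(x)=(x^1+x^2+x^3)/3$. Fix $a>1/2$ and $\delta_0<1$. Then*
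$$\mathrm{reg}^*(Q,\delta)=\begin{cases}\Theta(\sqrt{Q\log Q}),&\delta\le Q^{-a},\\ \Theta(\sqrt Q),&Q^{-1/2}\le\delta\le\delta_0.\end{cases}$$

With $Q=T^{1/3}$, these give total regret $\Theta(T^{5/6}\sqrt{\log T})$ and $\Theta(T^{5/6})$, respectively.

## 8 Related Work

### 8.1 Pricing Data

Ghosh and Roth [3] study auctions that compensate owners for privacy loss. The closest work to ours is [1], from which we take the two-stage trade, the randomized decision and the bundles. Regret lower bounds for locally private contextual pricing are known for nonparametric demand [4] and parametric demand [5]. Those bounds measure the difficulty of learning an unknown model. Ours applies when there is nothing left to learn.

### 8.2 Differentially Private Release

**Optimal channels.** Linear programming descriptions of optimal LDP channels appear in [6], [7] and are developed further in [8]. The two-level channel in the proof of Proposition 5 is of the kind studied there. Wang, Ying and Zhang [9] show that RR minimizes Hamming distortion on uniform databases. Their counting of neighboring databases is a precursor of Lemma 2, which also resembles Stein's identity for the binomial law. We ask what else a nearly optimal mechanism can release.

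**Private sums.** Error $\Omega(\sqrt Q)$ is necessary when $Q$ records are randomized by separate parties [10], [11]. Correlated noise can remove this barrier [12]. Theorem 2 makes no assumption on how the noise is generated, and derives the barrier from record accuracy. Abowd et al. [13] prove a different conflict between point and sum queries. Theirs arises from the nonnegativity of microdata and vanishes if noisy answers may be released separately, whereas ours permits a separate price. One-sided noise for conservative answers is studied in [14], [15], and our price noise draws on that idea.

To our knowledge, the joint trade-off in Theorems 1 and 2 has not been determined before.

## 9 Conclusions

We determined the leading term of the regret in finite, locally private data markets with bundled i.i.d. records, for $\delta\le1/Q$. When the pricing constant is positive, the bound of [1] can be improved only by a constant factor, and Algorithm 1 attains the best one. A larger $\delta$ removes the logarithm, but does not in general change the exponent.

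## Appendix: Proofs

### A. Proof of Proposition 1

The records are independent, so averaging over the other records shows that each marginal channel $x_i\mapsto y_i$ is $(\epsilon,\delta)$-private. Hence $D\ge0$. Splitting on whether $p\ge C$ gives
$$\mathrm{reg}=qD+q\Pi+\mathbb E\Big[\mathbf 1_{\{p<C\}}\big((2q-1)v-qC+(1-q)p\big)\Big].$$
By (1) and $p\ge0$, the inner expression is at least $g_0Q$, where $g_0=\min_{x,y}\{(2q-1)u-qc\}>0$. When $p<C$, it is at most $Q\max u$. ∎

### B. Proof of Proposition 2

The flows form a compact convex set, and $\kappa_K(f)=\max_\phi\langle\partial\phi,f\rangle$. Expanding $\mathbb E_K(c-f-h_\phi)^2\ge0$ gives
$$\mathbb E_K(c-f)^2\ge2\langle\partial\phi,c-f\rangle-H(\phi).$$
Therefore $\Lambda_K(f)\ge2G(\phi)-H(\phi)$ for all $f$ and $\phi$.

Let $\phi^*$ maximize the right side, and put $f=c-h_{\phi^*}$. First-order optimality says that $\langle\partial\phi-\partial\phi^*,f\rangle\le0$ for every flow $\phi$. Thus
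$$\kappa_K(f)=\langle\partial\phi^*,f\rangle=G(\phi^*)-H(\phi^*),$$
and equality holds.

Now write $\phi_e=\theta_eK(y|x)$, where $0\le\theta\le\alpha$ for some certificate. For fixed $\theta$, the quantity $2G-H$ is continuous in $K$. Indeed, the entries of a nonzero column have bounded ratios, so its contribution vanishes as the column tends to zero. The maximum over $\theta$ is therefore lower semicontinuous, and it attains its minimum on the compact set $\mathcal K$.

Finally, flows can be scaled down, so the maximum is positive exactly when some flow has $G>0$. This is the stated edge condition. ∎

### C. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Maximize $U(J)$ subject to zero row sums and the stated inequalities on tight edges. A large multiple of $K^\circ-K$ is feasible.

The dual variables are pairs $(\alpha,\psi)$ satisfying (2), with $\alpha\ge0$ supported on the tight edges of $K$. Substituting $K$ in (2) shows that these are exactly the certificates. The dual objective is to minimize $-\sum_e\alpha_eK(y|x)(f_e)_+$, so the optimal value is $-\kappa_K(f)$. ∎

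**Theorem 1: privacy.** We claim that for large $Q$ and every edge,
$$\sigma_e(K')>0\quad\text{and}\quad K'(y|x)\exp\big(\lambda(f_e)_++\nu(-f_e)_+\big)\le kK'(y|x').\tag{3}$$
The second inequality asks that $\sigma_e(K')$ be at least
$$\lambda K(y|x)(f_e)_++\mathcal O(\nu+\lambda^2+\lambda\eta).$$
If $\sigma_e(K)>0$, both claims hold because $K'\to K$. Otherwise Lemma 1 gives $\sigma_e(K')\ge\lambda K(y|x)(f_e)_++\eta\sigma^\circ$, and the error term is $o(\eta)$. This proves (3). In particular, $K'$ is a channel.

Let $p_0$ be the price before truncation at zero. The log-density of $Z$ has slope in $[-\nu,\lambda]$. So for neighboring bundles, the ratio of the densities of $(\boldsymbol y,p_0)$ is at most $k$ by (3). Truncation is post-processing.

**Theorem 1: accuracy.** Put $h=c-f$. For all real $z$, we have $\Pr[Z<-z]\le\exp(-\lambda z)$. Conditioning on the pairs $(x_i,y_i)$, which are i.i.d., yields
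$$\Pr[C-p_0>z]\le\exp(-\lambda(\xi+z))\big(\mathbb E_{K'}\exp(\lambda h)\big)^Q=Q^{-b}\exp(-\lambda z).$$
Hence $\zeta\le Q^{-b}$ and $\mathbb E(C-p_0)_+\le Q^{-b}/\lambda$. Since $C\ge0$ and $-1/\lambda\le\mathbb EZ\le1/\nu$,
$$\Pi=\mathbb E(p_0-C)_+=\xi-Q\,\mathbb E_{K'}h+\mathcal O(\sqrt Q).\tag{4}$$
A second-order expansion of the logarithm in $\xi$ gives
$$\xi-Q\,\mathbb E_{K'}h=\frac{b\log Q}\lambda+\frac{\lambda Q}2\big(\mathrm{Var}_Kh+o(1)\big).$$
Also $D=Q\lambda\kappa_K(f)+\mathcal O(Q\eta+Q\delta)$. Substituting $\lambda=ts$ proves both estimates.

The leading coefficients add up to $b/t+t\Lambda_K(f)/2$, whose infimum is $\sqrt{2b\Lambda}$. If $\Lambda=0$, let $t$ grow sufficiently slowly.

Finally, Jensen's inequality gives $\Pi\ge(b\log Q-1)/\lambda$. The owner's expected payoff is at least $q\Pi-Q^{-b}/\lambda$, which is positive for large $Q$. ∎

### D. Proofs of Lemmas 2 and 3

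**Lemma 2.** Let $N^{-i}$ count all positions except $i$, and let $\mathbf 1_{(x',y)}$ be the unit array at $(x',y)$. Put
$$g_i=\mathbf 1_{\{y_i=y\}}\,F\big(p,\ N^{-i}+\mathbf 1_{(x',y)}\big).$$
For fixed values of the other records, $g_i$ is a function of the output. Privacy and independence therefore give
$$\mathbb E[g_i\mid x_i=x]\le k\,\mathbb E[g_i\mid x_i=x']+\delta\sup F.$$
On $\{y_i=y\}$, the second argument of $F$ equals $N+\partial_e$ when $x_i=x$, and $N$ when $x_i=x'$. Averaging over $i$ proves the lemma. ∎

**Lemma 3.** Each row sum of $\hat K_N$ has mean one and variance $\mathcal O(1/Q)$.

For an edge $e$, let $V=-\sigma_e(\hat K_N)$ and $F=\min\{1,\sqrt Q\,V_+\}$. Adding $\partial_e$ to $N$ changes $F$ by $\mathcal O(Q^{-1/2})$. Since $\hat K_N$ is bounded, Lemma 2 gives $\mathbb E[VF]\le\mathcal O(Q^{-1/2})+\delta$. The inequality $V_+\le VF+Q^{-1/2}$ now bounds $\mathbb EW$.

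For the second claim, (2) gives
$$\sum_e\alpha_e\sigma_e(\hat K_N)=U_0-U(\hat K_N)+\sum_x\mu(x)\psi(x)\Big(\sum_y\hat K_N(y|x)-1\Big).$$
Use $|\sigma|=\sigma+2(-\sigma)_+$ and the boundedness of the certificates. ∎

### E. Proof of Theorem 2

Assume $\Lambda>0$, since otherwise $D,\Pi\ge0$ suffices. Note that $Qs=\sqrt{Q\log Q}$ and $Qs^2=\log Q$.

Let $Y=Q\Delta+(p-C)_+$. By Lemma 3, $Y\ge0$ and $\mathbb EY\le D+\Pi+\mathcal O(\sqrt Q)$. It suffices to prove that $\Pr[Y\le\rho Qs]\to0$ for each $0<\rho<\sqrt{2b\Lambda}$. Suppose that this probability stays bounded away from zero along a subsequence.

**Step 1: localization.** By Markov's inequality, $W\le s(\log Q)^{-1/4}$ with probability $1-o(1)$. On the intersection of the two events, the vector $\big(\hat K_N,\ (p-C)_+/(Qs)\big)$ lies in a fixed bounded set.

Cover this set by $Q^{o(1)}$ cubes of side $1/\log Q$, and choose the cube holding the most probability. Pass to a subsequence along which the chosen cubes converge to a point $(K,\pi)$. We obtain sets $\mathcal S$ of pairs $(p,N)$, of probability $Q^{-o(1)}$, on which uniformly
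$$\hat K_N\to K,\quad W=o(s),\quad (p-C)_+=(\pi+o(1))Qs,\quad 0\le\Delta\le(\rho-\pi+o(1))s.\tag{5}$$
Since $W$ and $\Delta$ tend to zero, $K\in\mathcal K$. Also $0\le\pi\le\rho$.

**Step 2: the flow.** By Proposition 2, there is a flow $\phi$ for $K$ with $2G-H\ge\Lambda$. In particular $G>0$. At $t_0=\pi/G$,
$$t_0(\rho-\pi)+\tfrac12t_0^2H=t_0\rho-\tfrac12t_0^2(2G-H)\le\frac{\rho^2}{2\Lambda}<b.$$
Hence we can fix $t$ slightly above $t_0$ such that
$$tG>\pi,\qquad b':=t(\rho-\pi)+\tfrac12t^2H<b.\tag{6}$$

**Step 3: the path.** For each edge $e$ and each integer $1\le l\le t\phi_eQs$, schedule one move $\partial_e$ at time $l/(t\phi_eQs)$. List the moves in order of time as $e_1,\dots,e_m$, with times $\tau_1,\dots,\tau_m$. Put $\tau_0=0$ and $S_j=\sum_{l\le j}\partial_{e_l}$. Then
$$m=\mathcal O(Qs),\qquad S_j=\tau_jtQs\,\partial\phi+\mathcal O(1),\qquad S_m=tQs\,\partial\phi+\mathcal O(1).$$

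Only positive columns of $K$ are affected. On these columns, uniformly over $\mathcal S$ and $j$, the entries of $\hat K_{N+S_j}$ are bounded away from zero, and
$$\log\hat K_{N+S_j}(y|x)=\log\hat K_N(y|x)+\tau_jts\,h_\phi(x,y)+o(s).\tag{7}$$
For $e_j=(y,x,x')$, define
$$\gamma_j(N)=\frac{\hat K_{N+S_{j-1}}(y|x)}{k\,\hat K_{N+S_j}(y|x')},\qquad \Gamma_j(N)=\prod_{l>j}\gamma_l(N).$$

**Step 4: the likelihood along the path.** If $\phi_e>0$, then $\alpha_e>0$ in the certificate for $\phi$. Lemma 3 and (5) then give $\sigma_e(\hat K_N)=\mathcal O(s)$. With $\ell_e=\sigma_e(\hat K_N)/K(y|x)$, it follows that
$$\log\frac{k\hat K_N(y|x')}{\hat K_N(y|x)}=\ell_e+o(s).$$
Together with (7), this yields
$$-\log\gamma_j=\ell_{e_j}+\tau_jts\,(h_\phi)_{e_j}+o(s).$$

After step $j$ there remain $(1-\tau_j)t\phi_eQs+\mathcal O(1)$ moves of type $e$. Their times sum to $\frac12(1-\tau_j^2)t\phi_eQs+\mathcal O(1)$. Since $\sum_e\phi_e(h_\phi)_e=H$, we obtain
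$$-\log\Gamma_j=(1-\tau_j)\,tQs\sum_e\phi_e\ell_e+\tfrac12(1-\tau_j^2)\,t^2H\log Q+o(\log Q).$$
Because $\phi_e\le\alpha_eK(y|x)$, the sum $\sum_e\phi_e\ell_e$ lies between $-\mathcal O(W)$ and $\Delta$. By (5) and (6), uniformly on $\mathcal S$,
$$\Gamma_0\ge Q^{-b'-o(1)},\qquad \max_j\Gamma_j\le Q^{o(1)}.\tag{8}$$

**Step 5: chaining.** Define $\Phi_j(p,N+S_j)=\Gamma_j(N)$ for $(p,N)\in\mathcal S$, and $\Phi_j=0$ elsewhere. Apply Lemma 2 to $e_j=(y,x,x')$ with
$$F(p,N)=\frac{\Phi_j(p,N)}{k\hat K_N(y|x')}$$
on the support of $\Phi_j$, and $F=0$ elsewhere. By the definition of $\gamma_j$,
$$\hat K_N(y|x)\,F(p,N+\partial_{e_j})=\Phi_{j-1}(p,N).$$
Thus $\mathbb E\Phi_{j-1}\le\mathbb E\Phi_j+\delta Q^{o(1)}$, by (8).

The full path raises the cost by $tGQs+\mathcal O(1)$. By (5) and (6), this exceeds $p-C$ on $\mathcal S$. So $\Phi_m$ is the indicator of an event on which $p<C$. Summing over $j$,
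$$Q^{-b'-o(1)}\le\mathbb E\Phi_0\le\zeta+m\delta Q^{o(1)}\le Q^{-b+o(1)}.$$
This contradicts $b'<b$. ∎

### F. Proofs for Section 6

**Theorems 3 and 4(i).** The upper bounds follow from Proposition 1 and Theorem 1 with $b=1/2$.

For the lower bounds, it suffices to consider mechanisms with regret $\mathcal O(\sqrt{Q\log Q})$. By Proposition 1, these have $\zeta\le Q^{-1/2+o(1)}$. Apply Theorem 2 with $b=a-1/2$, taking $a=1$ for Theorem 3.

In an adaptive protocol, each bundle is independent of the past. Conditional on the past, a round of size $Q$ therefore has regret at least $\mathrm{reg}^*(Q,\delta)$, and every other round has nonnegative regret. Summing over the $(1-o(1))T/Q$ bundles gives the bound on $R(T)$. ∎

**Theorem 4(ii).** Mix a channel attaining $U_\delta$ with $K^\circ$, giving weight $Q^{-1/2}/\sigma^\circ$ to the latter. For each nonempty set of reports, the uniform part supplies slack at least $Q^{-1/2}$. The mixture is therefore $(\epsilon,\delta-Q^{-1/2})$-private.

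Apply it independently to the records, and draw $p$ uniformly from $[C,C+\sqrt Q]$. Changing one record changes the law of $p$ by at most $Q^{-1/2}$ in total variation, so the mechanism is $(\epsilon,\delta)$-private. It has $\zeta=0$ and $D+\Pi=\mathcal O(\sqrt Q)$. ∎

**Proposition 3.** In the first $Q^2$ rounds, offer price $1$ and use $|\mathcal X|$-ary RR. These rounds cost $\mathcal O(Q^2)$, and acceptance is independent of the data. By Hoeffding's inequality, debiasing and projecting onto the simplex gives an estimate with $\|\hat\mu-\mu\|_1\le Q^{-2/3}$, except with probability $\exp(-\Omega(Q^{2/3}))$.

Consider all triples $(K',f,\lambda)$ in which $K'$ is a channel satisfying the second inequality of (3), $|f|\le\log Q$, and $Q^{-1/2}\le\lambda\le1/(1+\log Q)$. These conditions do not involve $\mu$. With $b=1/2$, choose the triple minimizing
$$\Psi=\xi-Q\,\mathbb E_{K'}[u+c-f],$$
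computed under $\hat\mu$. Run steps 3–6 of Algorithm 1 with $\xi$ computed under $\hat\mu$ and increased by $\sqrt Q$.

Since $\lambda|c-f|\le1$, replacing $\hat\mu$ by $\mu$ changes both $\xi$ and $\Psi$ by $\mathcal O(Q^{1/3}\log Q)$, uniformly over triples. The calculation leading to (4) then gives $\zeta\le Q^{-1/2}$ and
$$D+\Pi\le QU_0+\min\Psi+\mathcal O(\sqrt Q),$$
with the minimum now computed under $\mu$. Every fixed choice of inputs to Algorithm 1 gives an eligible triple for large $Q$. The right side is therefore at most $(\sqrt\Lambda+o(1))\sqrt{Q\log Q}$.

If the estimate fails, the regret is still polynomial in $Q$, so this event contributes $o(1)$. Theorem 3 supplies the matching lower bound. ∎

### G. Proofs for Section 7

**Proposition 4.** By flipping attributes, assume $w_j\ge0$. Let $\mathcal E_j$ be the edges $(y,x,x')$ for which $x^j=y^j$ and $x'$ differs from $x$ in bit $j$.

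Set $\alpha^0_e=\beta r2^{-n}$ on $\bigcup_j\mathcal E_j$ and zero elsewhere, and set $\psi\equiv u_0-\beta nr$. Comparing coefficients verifies (2). RR is tight exactly on these edges, so it is optimal and $(\alpha^0,\psi)$ is a certificate. Each column of any optimal channel is thus a multiple of the corresponding RR column. The RR matrix is invertible, so the row sums force all the multiples to be one.

Let $K$ be RR, and take any certificate. Substituting single columns of $K$ in (2) and using invertibility gives $\psi\equiv U_0$. Substituting $J=K\cdot\mathbf 1_{\{y^j=0,\,x^j=1\}}$ then gives
$$\sum_{e\in\mathcal E_j:\ y^j=0}\alpha_eK(y|x)=\mathbb E_K\big[(U_0-u)\mathbf 1_{\{y^j=0,\,x^j=1\}}\big]=\beta V,\qquad V:=\frac{r(1-r)}2.$$

Put $\bar w_j=\min\{w_j,\beta\}$, and let
$$h=\sum_j\bar w_j\mathbf 1_{\{y^j=0\}}(x^j-r),\qquad f=c-h.$$
On $\mathcal E_j$, the increment $f_e$ equals $w_j-\bar w_j$ if $y^j=0$, and $-w_j$ otherwise. Hence
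$$\Lambda_K(f)=V\sum_j\big(\bar w_j^2+2\beta(w_j-\bar w_j)\big)=V\sum_j\bar w_j(2w_j-\bar w_j).$$

Conversely, set $\phi_e=\bar w_jr2^{-n}K(y|x)$ on the edges of $\mathcal E_j$ with $y^j=0$, and zero elsewhere. This is a flow with $h_\phi=h$, so $G=V\sum_j\bar w_jw_j$ and $H=V\sum_j\bar w_j^2$. Proposition 2 shows that $f$ is optimal, and its value equals the stated formula. ∎

**Corollary 1.** Apply Theorems 1 and 2 with $b=1/2$ to the auxiliary value $-\beta d_H$, where $\beta=\max_j|w_j|$. Then $\Lambda=V\|w\|_2^2$, and the accuracy requirement says that the auxiliary deficit is $o(\sqrt{Q\log Q})$.

For the actual constant value, $D=0$. A mechanism with regret $\mathcal O(\sqrt{Q\log Q})$ has $\zeta\le Q^{-1/2+o(1)}$, so Theorem 2 bounds $\Pi$ from below as required. The function $f$ above has $\kappa_K(f)=0$, so Algorithm 1 meets the accuracy requirement and attains the bound. ∎

**Proposition 5.** Let $\theta$ be the unique solution of
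$$k\sum_x(u(x,y)-\theta)_+=\sum_x(\theta-u(x,y))_+=:S.$$
It does not depend on $y$, and it is strictly increasing in $k$. Exclude the finitely many $\epsilon$ for which $\theta$ is a value of $u$. These depend only on $n$.

Let $A_y=\{x:u(x,y)>\theta\}$. The pair
$$\alpha_{(y,x,x')}=2^{-n}(u(x,y)-\theta)_+(\theta-u(x',y))_+/S,\qquad \psi\equiv\theta$$
satisfies (2). The channel proportional to $k$ on $A_y$ and to $1$ off $A_y$ is tight wherever $\alpha_e>0$, so this pair is a certificate. Every nonzero column of every $K\in\mathcal K$ thus has this two-level form.

Suppose the edge condition of Proposition 2 fails for $K$. Then for each nonzero column, every cost in $A_y$ is at least every cost outside $A_y$. As $c$ is nonconstant, this gives $\mathbb E_K[c\mid y]>\mathbb E_\mu c$. That cannot hold for every report of positive probability. ∎

**Theorem 5.** Put
$$a_1=\frac{k-1}{4k},\qquad a_2=\frac{k+3}{4k},\qquad a_3=\frac{5-k}{4k+4},\qquad \theta=2-a_3.$$
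The three coefficients are positive, and $1<\theta<2$. When value is measured as $3-d_H$, this $\theta$ is the threshold in the preceding proof. So $\epsilon$ is not exceptional, $\Lambda>0$, and Theorem 4 gives the first case and the upper bound in the second.

It remains to prove a lower bound of $\Omega(\sqrt Q)$ for $\delta\le\delta_0$. Suppose a sequence of mechanisms has regret $o(\sqrt Q)$. Then $D,\Pi=o(\sqrt Q)$ and $\zeta\to0$.

*Step 1: the benchmark.* Let $P_j$ be the average over $i$ of $\Pr[d_H(x_i,y_i)=j]$. Using $\sum_jP_j=1$ and comparing coefficients,
$$3P_0+2P_1+P_2=\theta+a_1(3P_0-kP_2)+a_2(P_0-kP_3)+a_3(P_0+P_1-kP_2-kP_3).\tag{9}$$
Privacy bounds the three brackets by $3\delta$, $\delta$ and $\delta$. To see this, compare the record $x$ with other records as follows, and average over $x$ and $i$:

- with each of the three records at distance two, on the event $y_i=x$;
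- with $\bar x$, on the event $y_i=x$;
- with $\bar x$, on the event $d_H(x,y_i)\le1$.

Hence (9) is at most $3\delta+(1-\delta)\theta$. This is attained by revealing $x$ with probability $\delta$ and otherwise using the two-level channel. Each bracket is therefore within $\mathcal O(D/Q)=o(Q^{-1/2})$ of its bound.

*Step 2: a two-sided exchange identity.* For functions $g_i\in[0,1]$ of the output and the records other than $x_i$, define
$$L_x(g)=\frac1Q\sum_i\big(\mathbb E[g_i\mid x_i=x]-k\,\mathbb E[g_i\mid x_i=\bar x]\big).$$
This functional is linear and is at most $\delta$. By Step 1, for each $x$ it equals $\delta-o(Q^{-1/2})$ at both $g_i^0=\mathbf 1_{\{y_i=x\}}$ and $g_i^1=\mathbf 1_{\{d_H(x,y_i)\le1\}}$.

Fix $y$ with $d_H(x,y)=1$. If each $g_i$ vanishes outside $\{y_i=y\}$, then $g^0+g$ and $g^1-g$ take values in $[0,1]$. Therefore $|L_x(g)|=o(Q^{-1/2})$, uniformly in $g$. Choose $g$ as in the proof of Lemma 2, for the edge $e=(y,x,\bar x)$. Uniformly over $F$ with values in $[0,1]$, we get
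$$\mathbb E\big[\hat K_N(y|x)\big(F(p,N+\partial_e)-F(p,N)\big)\big]=\mathbb E\big[\sigma_e(\hat K_N)F(p,N)\big]+o(Q^{-1/2}).\tag{10}$$

Taking $F=1$ gives $\mathbb E\sigma_e(\hat K_N)=o(Q^{-1/2})$. Taking the $F$ from the proof of Lemma 3 gives $\mathbb E(-\sigma_e(\hat K_N))_+=\mathcal O(Q^{-1/2})$. Thus $\mathbb E|\sigma_e(\hat K_N)|=\mathcal O(Q^{-1/2})$, and both sides of (10) are $\mathcal O(Q^{-1/2})$ for every $F$.

*Step 3: the contradiction.* Summing $\mathbb E\sigma_e(\hat K_N)=o(1)$ over the 24 edges of Step 2 gives $kP_2=P_1+o(1)$. Combined with $3P_0\le3\delta+kP_2$, this shows that the left side of (9) is at most $3\delta+4P_1+o(1)$. Hence $P_1\ge(1-\delta_0)\theta/4-o(1)$. Along a subsequence, one of these edges has $\mathbb E\hat K_N(y|x)$ bounded away from zero.

Put $M=1+Q^{1/4}\sqrt\Pi$. Then $M=o(\sqrt Q)$ and $\Pr[|p-C|>M]\to0$. For the chosen edge, let $F(p,N)$ be
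$$\frac12+\mathrm{sgn}(c_e)\,\frac{\langle N,c\rangle-p}{4M},$$
clipped to $[0,1]$. The increment $F(p,N+\partial_e)-F(p,N)$ is always nonnegative. It equals $|c_e|/(4M)>0$ when $|p-C|\le M$. Since $\hat K_N\le8$, the left side of (10) is $\Omega(1/M)$. This is not $\mathcal O(Q^{-1/2})$, a contradiction. ∎
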